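# Minimax Linear Impulsive Observers and Tail Detectability for Switched Differential Algebraic Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies impulsive observers for switched linear differential-algebraic equations (DAEs) with regular modes and a known switching signal. The corrections may use only estimates of the locally observable part of the estimation error, each with a prescribed relative tolerance. We give a Riccati-type correction rule whose worst-case error is the smallest among all linear rules, at every time and in every direction. A linear rule with a class $\mathcal{KL}$ error bound therefore exists if, and only if, the Riccati solution tends to zero. For nonlinear rules, the same condition is necessary once each tolerance is divided by 13 times the dimension of the locally observable part. Suitable positive tolerances exist if, and only if, every unforced solution with eventually zero output tends to zero, a property strictly weaker than uniform interval-detectability. Under uniform interval-detectability and exponential bounds on growth and conditioning, a constant tolerance suffices.

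## 1. Introduction

Switched DAEs describe systems whose dynamics and algebraic constraints change abruptly, such as electrical circuits with ideal switches. Their solutions may contain jumps and Dirac impulses (Trenn, 2009). A single mode usually reveals only part of the state, so an observer must combine information from several modes. This article asks how accurate that information must be, and how it is best combined.

Observers based on local information were developed for switched ordinary differential equations (ODEs) by Tanwani et al. (2013), and for determinable switched DAEs by Tanwani and Trenn (2017). Our starting point is the extension to detectable systems by Tanwani and Trenn (2019). Their observer runs a system copy and estimates, in each mode $k$, the observable part $z_k$ of the error with $|\widehat z_k-z_k|\le\varepsilon_k|z_k|$. Their main result, Theorem 15, has two hypotheses:

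1. Time is divided into intervals on which zero-output solutions have uniformly bounded overshoot and contract by a common factor $\alpha<1$.
2. On the $i$-th interval, $c_i\max_k\varepsilon_k\le\widehat\alpha-\alpha$, where $\widehat\alpha<1$. The condition number $c_i$ is the product of the norms of two maps: from the initial error to the local data, and from these data to the correction.

The error then contracts by $\widehat\alpha$ from one update to the next. We will see that neither hypothesis is necessary for an observer to exist.

Detectability of switched ODEs was studied by De Santis et al. (2009). For output injection in time-varying systems, see Anderson and Moore (1981) and Tranninger et al. (2020) for the uniform theory, Huerta and Monzón (2025) for a nonuniform one, and Sakha and Kamalapurkar (2026) for switched sensors. Zhuk and Petreczky (2016) construct minimax observers for nonswitched DAEs with additive noise.

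Relative errors also arise in logarithmic quantization. For time-invariant systems with one channel, the largest error compatible with quadratic stabilization is determined by the product of the unstable eigenvalues (Elia and Mitter, 2001; Fu and Xie, 2005). Fu and de Souza (2009) treat the corresponding estimation problem. When $z_k$ is scalar, our recursion is the noise-free case of the modified Riccati equation of Sinopoli et al. (2004), with arrival probability $1-\varepsilon_k^2$, so in that case the recursion itself is known.

The contribution of this paper is to replace the two hypotheses above by exact conditions, within the same error model. We construct a matrix function $P(t)$ by a forward recursion and prove the following.

- The smallest worst-case error that a linear correction rule can achieve at time $t$, for initial errors in the unit ball, is $\|P(t)\|^{1/2}$. One rule attains it for all $t$. Hence a linear observer with a $\mathcal{KL}$ bound exists if, and only if, $P(t)\to0$ (Theorem 10).
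- Nonlinear rules gain at most a factor $13\dim z_k$ in the tolerances, together with a factor $n$, the state dimension, in the error (Theorem 12).
- An observer exists for some positive tolerances if, and only if, the system is *tail detectable* (Theorem 13).
- Under the first hypothesis above, a constant tolerance suffices if solutions and conditioning grow at most exponentially in the number of intervals (Theorem 14).

The first three results need no dwell time and no bound on the system matrices. The lower bounds concern rules that see the output only through the estimates $\widehat z_k$, as the observer of Tanwani and Trenn (2019) does. To our knowledge, these results are also new for switched ODEs.

**Example 1.** Let $0<\delta<1$ and consider
$$\dot x_1=\dot x_2=0,\qquad y(t)=x_1(t)+\delta^kx_2(t),\quad t\in[k,k+1).$$
Any two modes determine the state, but on an interval starting at time $p$ the condition number is at least $\delta^{-p}$. The second hypothesis above thus forces $\varepsilon_k\to0$. However, the accuracy gained for $x_1$ in earlier modes can be used later to identify $x_2$. We show in Section 7 that, for a constant tolerance $\varepsilon$, a linear observer exists if, and only if, $\varepsilon\le\delta$.

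Section 2 describes the system class and Section 3 compares detectability notions. The observer is constructed in Section 4 and analyzed in Section 5. Sections 6 and 7 contain its implementation and examples.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and $|v|_X^2=v^\top Xv$ for positive semidefinite $X$. Inequalities between symmetric matrices refer to the semidefinite order.

### 2.1. Switched DAEs

Consider
$$E_\sigma\dot x=A_\sigma x+B_\sigma u,\qquad y=C_\sigma x+D_\sigma u,\tag{1}$$
with state dimension $n$ and known switching times $0=t_0<t_1<\cdots$, where $t_k\to\infty$. The mode active on $[t_k,t_{k+1})$ is $(E_k,A_k,B_k,C_k,D_k)$, and consecutive modes may coincide. Throughout, each pair $(E_k,A_k)$ is regular, that is, $\det(sE_k-A_k)\not\equiv0$. Solutions are piecewise-smooth distributions in the sense of Trenn (2009). In particular, an output is called zero only if its Dirac impulses vanish too.

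### 2.2. Local observability data

We use the following known facts. The matrices $\Pi_k$, $A_k^{\rm diff}$ and the subspace $\mathcal W_k$ are given in Appendix A.

**Lemma 2** (Trenn, 2009; Tanwani and Trenn, 2019, Lemma 3, Section 4.1 and Appendix A). *The input and an arbitrary value $x(t_k^-)\in\mathbb R^n$ determine a unique solution of (1) on $[t_k,t_{k+1})$. If $u=0$, then on this interval*
$$x(t^+)=F_k(t)x(t_k^-),\qquad F_k(t):=\mathrm e^{A_k^{\rm diff}(t-t_k)}\Pi_k,$$
*and the output is zero if, and only if, $x(t_k^-)\in\mathcal W_k$.*

Let the columns of $Z_k\in\mathbb R^{n\times r_k}$ form an orthonormal basis of $\mathcal W_k^\perp$, where $r_k=0$ is allowed. Put
$$F_k:=F_k(t_{k+1}),\qquad \Phi_0:=I,\qquad \Phi_{k+1}:=F_k\Phi_k,\qquad H_k:=Z_k^\top\Phi_k,$$
and $\Phi(t):=F_k(t)\Phi_k$ for $t\in[t_k,t_{k+1})$. The unforced solution with $x(0^-)=\theta$ satisfies $x(t^+)=\Phi(t)\theta$. Its output is zero in mode $k$ exactly when $H_k\theta=0$.

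## 3. Detectability notions

System (1) is *detectable* if every solution on $[0,\infty)$ with $u=0$ and $y=0$ satisfies $x(t^+)\to0$. Assumption 1 of Tanwani and Trenn (2019), which is phrased with $\mathcal{KL}$ functions, implies the following stronger property.

**Definition 3.** System (1) is *uniformly interval-detectable* if there are indices $0=p_0<p_1<\cdots$ and constants $\alpha\in(0,1)$, $M\ge1$ such that every solution on $\mathcal I_i:=[t_{p_i},t_{p_{i+1}})$ with $u=0$ and $y=0$ satisfies
$$|x(t_{p_{i+1}}^-)|\le\alpha|x(t_{p_i}^-)|,\qquad |x(t^+)|\le M|x(t_{p_i}^-)|\quad(t\in\mathcal I_i).$$

Finitely many inexact measurements cannot determine a state component exactly. This suggests a notion that disregards any finite part of the output.

**Definition 4.** System (1) is *tail detectable* if $x(t^+)\to0$ for every solution on $[0,\infty)$ with $u=0$ whose output is zero on $[t_j,\infty)$ for some $j$.

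Introduce the subspace $\mathcal V:=\{\theta: H_k\theta=0\text{ for all sufficiently large }k\}$ and the function
$$\nu(t):=\max\{|\Phi(t)\theta|:\theta\in\mathcal V,\ |\theta|\le1\}.$$
Since $\mathcal V$ has finite dimension, tail detectability is equivalent to $\nu(t)\to0$.

**Proposition 5.** *Uniform interval-detectability implies tail detectability, which implies detectability. Neither implication can be reversed.*

**Proof.** If the output of an unforced solution is zero on $[t_{p_j},\infty)$, Definition 3 gives $|x(t^+)|\le M\alpha^{i-j}|x(t_{p_j}^-)|$ on $\mathcal I_i$ for $i\ge j$. This proves the first implication, and the second is immediate.

The scalar system $\dot x=0$, with $y=x$ on $[0,1)$ and $y=0$ afterwards, is detectable but not tail detectable.

Next take $y=0$, $t_{k+1}-t_k=k+1$, and $\dot x=A_kx$ with $A_k$ alternating between $\operatorname{diag}(1,-3)$ and $\operatorname{diag}(-3,1)$. Then $t_k=k(k+1)/2$ and $\|\Phi(t)\|\le\mathrm e^{-t+k+2}$ on $[t_k,t_{k+1})$, so the system is tail detectable. On $[t_k,t_{k+1})$ some solution grows by the factor $\mathrm e^{k+1}$, so no constant $M$ exists. ∎

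## 4. Observer design

### 4.1. Correction rules

As in Tanwani and Trenn (2019), the estimator is a system copy with impulsive corrections. On $[t_k,t_{k+1})$, the estimate is the solution $\widehat x_k$ of
$$E_k\dot{\widehat x}_k=A_k\widehat x_k+B_ku,\qquad \widehat y=C_k\widehat x_k+D_ku.$$
The next copy starts from $\widehat x_{k+1}(t_{k+1}^-)=\widehat x_k(t_{k+1}^-)-\xi_k$. Let $e=\widehat x-x$ and $e_k:=\widehat x_k(t_k^-)-x(t_k^-)$. By Lemma 2,
$$e_{k+1}=F_ke_k-\xi_k,\qquad e(t^+)=F_k(t)e_k\quad(t_k\le t<t_{k+1}).\tag{2}$$

The mismatch $\widehat y-y$ on $[t_k,t_{k+1})$, including its impulses, determines
$$z_k:=Z_k^\top e_k.$$
Only an estimate $\widehat z_k$ of this vector is available.

**Assumption 1** (cf. Tanwani and Trenn, 2019, Assumption 2). For given tolerances $\boldsymbol\varepsilon=(\varepsilon_k)$ with $0<\varepsilon_k<1$,
$$|\widehat z_k-z_k|\le\varepsilon_k|z_k|.\tag{3}$$

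Estimates satisfying (3) are called *admissible*. A tolerance $\varepsilon_k\ge1$ would always permit $\widehat z_k=0$, so such a mode can be treated as having $r_k=0$.

**Definition 6.** A *correction rule* is a sequence of maps $\xi_k=\Xi_k(\widehat z_0,\ldots,\widehat z_k)$. The maps may depend on all modes, switching times and tolerances, including future ones. The rule is *linear* if every $\Xi_k$ is linear. It is an *$\boldsymbol\varepsilon$-observer* if there is a class $\mathcal{KL}$ function $\beta$ such that
$$|e(t^+)|\le\beta(|e_0|,t)$$
for all $t\ge0$, all $e_0$ and all admissible estimates.

This is the observer property in Section 4 of Tanwani and Trenn (2019), required for all estimates allowed by (3). Their design is a linear rule with $\xi_k=0$ unless $k+1$ is one of the indices $p_i$.

### 4.2. Combining local information forward in time

Let $P_0:=I$. Given $P_k$, put
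$$S_k:=Z_k^\top P_kZ_k,\qquad s_k:=\|S_k\|,\qquad R_k:=\varepsilon_k^2s_kI+(1-\varepsilon_k^2)S_k.$$
Set $L_k:=P_kZ_kR_k^{-1}$ if $s_k>0$. Set $L_k:=0$ if $s_k=0$, which includes the case $r_k=0$. The *Riccati rule* is
$$\boxed{\ \xi_k=F_kL_k\widehat z_k,\qquad P_{k+1}=F_k\big(P_k-(1-\varepsilon_k^2)L_kZ_k^\top P_k\big)F_k^\top.\ }\tag{4}$$
For $t\in[t_k,t_{k+1})$, define
$$P(t):=F_k(t)P_kF_k(t)^\top.$$

The matrices $P_k$ may be singular, so the analysis is easier in the coordinates of the initial state. With $g_k:=\varepsilon_k^{-2}-1$, let
$$Q_0:=I,\qquad Q_{k+1}:=Q_k+\frac{g_k}{s_k}H_k^\top H_k,\tag{5}$$
where the last term is omitted if $s_k=0$.

**Lemma 7.** *For all $k$, $P_k=\Phi_kQ_k^{-1}\Phi_k^\top$. In particular, $S_k=H_kQ_k^{-1}H_k^\top$, and $s_k=0$ if, and only if, $H_k=0$. If $s_k>0$, the matrix $K_k:=Q_k^{-1}H_k^\top R_k^{-1}$ satisfies*
$$L_k=\Phi_kK_k,\qquad Q_{k+1}K_k=\frac{H_k^\top}{\varepsilon_k^2s_k},\qquad 0\le H_kK_k\le I.\tag{6}$$

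**Proof.** The formula for $P_k$ holds at $k=0$. Suppose it holds at $k$. If $s_k=0$, it clearly holds at $k+1$, so let $s_k>0$.

The first identity in (6) follows from the definitions. The second follows from
$$Q_{k+1}Q_k^{-1}H_k^\top=H_k^\top\Big(I+\frac{g_k}{s_k}S_k\Big)=\frac{H_k^\top R_k}{\varepsilon_k^2s_k}.$$
Moreover, $H_kK_k=S_kR_k^{-1}$, where $S_k$ and $R_k$ commute and $0\le S_k\le R_k$. This gives the third relation.

Finally,
$$Q_{k+1}^{-1}=Q_k^{-1}-(1-\varepsilon_k^2)K_kH_kQ_k^{-1},$$
as one checks by multiplying on the left by $Q_{k+1}$ and using (6). Multiplying by $\Phi_{k+1}$ and $\Phi_{k+1}^\top$ and comparing with (4) completes the induction. ∎

The ellipsoids $\mathcal E_k:=\{\theta:|\theta|_{Q_k}\le1\}$ decrease with $k$, and $\mathcal E_0$ is the unit ball. By Lemma 7,
$$\|P(t)\|^{1/2}=\max_{\theta\in\mathcal E_k}|\Phi(t)\theta|\qquad(t_k\le t<t_{k+1}).\tag{7}$$
Also, (6) gives $H_kQ_{k+1}^{-1}H_k^\top\le\varepsilon_k^2s_kI$, so
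$$|H_k\theta|\le\varepsilon_k\sqrt{s_k}\le\varepsilon_k\|H_k\|\qquad(\theta\in\mathcal E_{k+1}).\tag{8}$$

The next result is an ellipsoidal bound in the spirit of Schweppe (1968). Its proof uses a dissipation inequality of the kind familiar from $H^\infty$ filtering (Hassibi et al., 1996).

**Theorem 8.** *Under Assumption 1, the Riccati rule satisfies, for all $t\ge0$ and $c\in\mathbb R^n$,*
$$|c^\top e(t^+)|\le|c|_{P(t)}\,|e_0|.$$

**Proof.** Put $K_k:=0$ if $s_k=0$, and define $\theta_0:=e_0$ and $\theta_{k+1}:=\theta_k-K_k\widehat z_k$. By (2), (4) and (6), $e_k=\Phi_k\theta_k$, and hence $z_k=H_k\theta_k$. If $s_k>0$, then (5) and (6) yield
$$\begin{aligned}
|\theta_{k+1}|_{Q_{k+1}}^2-|\theta_k|_{Q_k}^2
&=\frac{(1-\varepsilon_k^2)|z_k|^2-2z_k^\top\widehat z_k+\widehat z_k^\top H_kK_k\widehat z_k}{\varepsilon_k^2s_k}\\
&\le\frac{|\widehat z_k-z_k|^2-\varepsilon_k^2|z_k|^2}{\varepsilon_k^2s_k}\le0.
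\end{aligned}$$
If $s_k=0$, the difference is zero. Thus $|\theta_k|_{Q_k}\le|e_0|$ for all $k$. On $[t_k,t_{k+1})$ we have $e(t^+)=\Phi(t)\theta_k$ and $P(t)=\Phi(t)Q_k^{-1}\Phi(t)^\top$, so the claim follows from the Cauchy–Schwarz inequality. ∎

## 5. Estimation errors and asymptotic convergence

### 5.1. Linear correction rules

To show that no linear rule improves on Theorem 8, we construct the worst estimates backwards in time. The following lemma provides one step.

**Lemma 9.** *For all $\psi\in\mathbb R^n$ and $w\in\mathbb R^{r_k}$ there is $v\in\mathbb R^{r_k}$ such that*
$$|v-w|\le\varepsilon_k|w|,\qquad |F_k^\top\psi-Z_kv|_{P_k}\ge|\psi|_{P_{k+1}}.$$

**Proof.** If $s_k=0$, then $P_kZ_k=0$ and $v=w$ suffices. Otherwise, choose a unit vector $d$ with $d^\top S_kd=s_k$, and put
$$\varphi:=F_k^\top\psi,\qquad \bar w:=(1-\varepsilon_k^2)w,\qquad v(\tau):=\bar w+\tau d.$$
The equation $|v(\tau)-w|=\varepsilon_k|w|$ is equivalent to
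$$\tau^2-2\varepsilon_k^2(d^\top w)\tau-|\bar w|^2/g_k=0.$$
Its roots satisfy $\tau_-\le0\le\tau_+$. Give them nonnegative weights, summing to one, for which the mean of $\tau$ is zero. By the equation, the mean of $\tau^2$ is $|\bar w|^2/g_k$. The mean of $|\varphi-Z_kv(\tau)|_{P_k}^2$ is therefore
$$|\varphi-Z_k\bar w|_{P_k}^2+\frac{s_k}{g_k}|\bar w|^2.$$
The minimum of this expression over all $\bar w\in\mathbb R^{r_k}$ is
$$\varphi^\top P_k\varphi-\varphi^\top P_kZ_k\Big(S_k+\frac{s_k}{g_k}I\Big)^{-1}Z_k^\top P_k\varphi.$$
Since $(S_k+s_kI/g_k)^{-1}=(1-\varepsilon_k^2)R_k^{-1}$, this equals $|\psi|_{P_{k+1}}^2$. Hence one of $v(\tau_\pm)$ has the required properties. ∎

We can now state the main result.

**Theorem 10.** *Consider the switched DAE (1) under Assumption 1.*

*(a) For every linear rule, every $t\ge0$ and every $c\in\mathbb R^n$, there are an initial error with $|e_0|=1$ and admissible estimates such that $c^\top e(t^+)\ge|c|_{P(t)}$. Consequently,*
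$$\boxed{\ \min_{\text{linear rules}}\ \sup_{\substack{|e_0|\le1\\ \widehat z\text{ admissible}}}|e(t^+)|=\|P(t)\|^{1/2},\ }$$
*and the Riccati rule attains the minimum for all $t$ simultaneously.*

*(b) A linear $\boldsymbol\varepsilon$-observer exists if, and only if, $P(t)\to0$ as $t\to\infty$. In that case the Riccati rule is one.*

**Proof.** (a) Write the rule as $\xi_i=\sum_{k\le i}\Xi_{ik}\widehat z_k$, and let $t\in[t_N,t_{N+1})$. Put $\psi_N:=F_N(t)^\top c$. For $k=N-1,\ldots,0$, define
$$w_k:=\sum_{i=k}^{N-1}\Xi_{ik}^\top\psi_{i+1},\qquad \psi_k:=F_k^\top\psi_{k+1}-Z_kv_k,$$
where $v_k$ is given by Lemma 9 for $(\psi_{k+1},w_k)$. This is well defined because $w_k$ involves only $\psi_{k+1},\ldots,\psi_N$. The lemma gives
$$|\psi_0|=|\psi_0|_{P_0}\ge|\psi_1|_{P_1}\ge\cdots\ge|\psi_N|_{P_N}=|c|_{P(t)}.$$

Let $\Delta_k:=w_k(v_k-w_k)^\top/|w_k|^2$, with $\Delta_k:=0$ if $w_k=0$ or $k\ge N$. Then $\|\Delta_k\|\le\varepsilon_k$, so the estimates $\widehat z_k:=(I+\Delta_k)z_k$ are admissible. For $k<N$ they satisfy $w_k^\top\widehat z_k=v_k^\top z_k$. By (2),
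$$\psi_N^\top e_N-\psi_0^\top e_0
=\sum_{k<N}\big(v_k^\top z_k-\psi_{k+1}^\top\xi_k\big)
=\sum_{k<N}\big(v_k^\top z_k-w_k^\top\widehat z_k\big)=0.$$
Choose a unit vector $e_0$ with $\psi_0^\top e_0=|\psi_0|$. Then $c^\top e(t^+)=\psi_N^\top e_N\ge|c|_{P(t)}$. Maximizing over unit vectors $c$ and using Theorem 8 gives the boxed formula.

(b) For a linear $\boldsymbol\varepsilon$-observer, part (a) gives $\|P(t)\|^{1/2}\le\beta(1,t)\to0$. Conversely, let $P(t)\to0$. Since $P$ is bounded on bounded intervals,
$$\beta(\rho,t):=\rho\Big(\mathrm e^{-t}+\sup_{t'\ge t}\|P(t')\|^{1/2}\Big)$$
is of class $\mathcal{KL}$. By Theorem 8, it bounds the error of the Riccati rule. ∎

**Remark 11.** For the same tolerances, the worst-case error of (4) is at no time larger than that of the observer of Tanwani and Trenn (2019).

The criterion $P(t)\to0$ also accounts for the error between updates. Their Theorem 15, as stated in the arXiv version, needs an additional growth bound for this. Consider a scalar system whose $i$-th cycle, $i\ge0$, has three modes:

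- $\dot x=x$, $y=0$, for $i+1$ time units;
- $\dot x=-x$, $y=0$, for $i+1$ time units;
- $\dot x=0$, $y=x$, for one time unit.

Their hypotheses hold with $c_i=1$, $\alpha=1/4$, $\widehat\alpha=3/4$ and $\varepsilon_k=1/2$. The estimates $\widehat z_k=z_k/2$ give the error $2^{-i}e_0$ at the start of cycle $i$, but the error reaches $\mathrm e^{i+1}2^{-i}e_0$ within that cycle. Theorem 13 below shows that other tolerances restore convergence.

### 5.2. Arbitrary correction rules

Nonlinear rules can outperform linear ones (Section 7.3), but their advantage is limited. Let $P'(t)$, $Q_k'$ and $s_k'$ be the quantities of Section 4.2 for the tolerances
$$\varepsilon_k':=\frac{\varepsilon_k}{13\max\{r_k,1\}}.$$

**Theorem 12.** *Consider (1) under Assumption 1. For every correction rule, every $t\ge0$ and every $c\in\mathbb R^n$,*
$$\sup|c^\top e(t^+)|\ge\frac1n\,|c|_{P'(t)},$$
*where the supremum is over $|e_0|\le1$ and over estimates admissible for $\boldsymbol\varepsilon$. In particular, if any $\boldsymbol\varepsilon$-observer exists, then $P'(t)\to0$.*

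The proof follows the set of initial errors consistent with the data. Geometric potentials of such sets are used in contextual search (Paes Leme and Schneider, 2018). The potential used here is the first Dirichlet eigenvalue
$$\lambda(\Omega,X):=\min\Big\{\int_\Omega|\nabla f|_X^2:\ f\in H_0^1(\Omega),\ \int_\Omega f^2=1\Big\},$$
for nonempty bounded open convex $\Omega$ and positive definite $X$. Its properties (E1)–(E4) and the key Lemma 15 are in Appendix B.

**Proof.** We construct vectors $\widehat z_k$ and nonempty open convex sets $\Omega_0\supseteq\Omega_1\supseteq\cdots$ such that

1. $\widehat z_0,\ldots,\widehat z_{k-1}$ are admissible for every initial error $\theta\in\Omega_k$;
2. $\lambda(\Omega_k,(Q_k')^{-1})\le\pi^2n^2/4$.

By (E2), the open unit ball can serve as $\Omega_0$.

Suppose that $\widehat z_0,\ldots,\widehat z_{k-1}$ and $\Omega_k$ have been chosen. These estimates fix $\xi_0,\ldots,\xi_{k-1}$. Thus
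$$e_k=\Phi_k\theta+\bar e_k,\qquad z_k=H_k\theta+Z_k^\top\bar e_k,$$
with $\bar e_k$ independent of $\theta$. If $H_k=0$, take $\widehat z_k:=Z_k^\top\bar e_k$ and $\Omega_{k+1}:=\Omega_k$.

Otherwise, put $T:=(Q_k')^{1/2}$ and apply Lemma 15 with
$$\Omega=T\Omega_k,\qquad H=\frac{H_kT^{-1}}{\sqrt{s_k'}},\qquad \bar z=\frac{Z_k^\top\bar e_k}{\sqrt{s_k'}},\qquad \varepsilon=\varepsilon_k.$$
Here $\|H\|=1$, and the matrix $G$ of that lemma is $T^{-1}Q_{k+1}'T^{-1}$. After rescaling and using (E1), we obtain a vector $\zeta$ for which
$$\Omega_{k+1}:=\{\theta\in\Omega_k:\ |H_k\theta+Z_k^\top\bar e_k-\zeta|<\varepsilon_k|\zeta|\}$$
is nonempty and has property 2. Take $\widehat z_k:=(1-\varepsilon_k^2)\zeta$. Property 1 follows from the identity
$$|\widehat z_k-z_k|^2-\varepsilon_k^2|z_k|^2=(1-\varepsilon_k^2)\big(|z_k-\zeta|^2-\varepsilon_k^2|\zeta|^2\big).$$

Now let $t\in[t_k,t_{k+1})$. As $\theta$ ranges over $\Omega_k$, the value $c^\top e(t^+)=c^\top\Phi(t)\theta+c^\top F_k(t)\bar e_k$ ranges over an interval of some length $W$. By (E3) and property 2,
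$$\pi^2|c|_{P'(t)}^2\le W^2\pi^2n^2/4.$$
The supremum of $|c^\top e(t^+)|$ is at least $W/2\ge|c|_{P'(t)}/n$. For an $\boldsymbol\varepsilon$-observer, it follows that $\|P'(t)\|^{1/2}\le n\beta(1,t)\to0$. ∎

### 5.3. Existence of suitable tolerances

We next identify the systems for which sufficiently accurate local estimates lead to an observer.

**Theorem 13.** *For the switched DAE (1), the following are equivalent:*

*(i) The system is tail detectable.*

*(ii) For some tolerances $\varepsilon_k\in(0,1)$, the Riccati rule is an $\boldsymbol\varepsilon$-observer.*

*(iii) For some tolerances $\varepsilon_k\in(0,1)$, some correction rule is an $\boldsymbol\varepsilon$-observer.*

*Moreover, for every continuous $\omega:[0,\infty)\to(0,\infty)$, the tolerances can be chosen so that*
$$\|P(t)\|^{1/2}\le\nu(t)+\omega(t)\quad\text{for all sufficiently large }t.\tag{9}$$

**Proof.** We first prove (9). For fixed $j$, the subspaces $\bigcap_{j\le k<l}\ker H_k$ decrease with $l$ and become stationary. Their limit lies in $\mathcal V$. Hence there are indices $0=k_0<k_1<\cdots$ and finite constants $b_i$, independent of the tolerances, such that
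$$\operatorname{dist}(\theta,\mathcal V)\le b_i\max_{k_i\le k<k_{i+1}}|H_k\theta|\qquad(\theta\in\mathbb R^n).$$
Let $t\in[t_{k_{i+1}},t_{k_{i+2}})$. Decompose $\theta\in\mathcal E_{k_{i+1}}$ orthogonally with respect to $\mathcal V$. Then (7) and (8) give
$$\|P(t)\|^{1/2}\le\nu(t)+b_i\|\Phi(t)\|\max_{k_i\le k<k_{i+1}}\varepsilon_k\|H_k\|.$$
On this time interval, $\|\Phi(t)\|$ is bounded and $\omega$ is bounded away from zero. Sufficiently small positive $\varepsilon_k$, $k_i\le k<k_{i+1}$, therefore make the last term at most $\omega(t)$. This proves (9).

If (i) holds, then (9) with $\omega(t)=\mathrm e^{-t}$ gives $P(t)\to0$, and (ii) follows from Theorem 10. Clearly (ii) implies (iii).

If (iii) holds, then $P'(t)\to0$ by Theorem 12. For $\theta\in\mathcal V$, the sequence $|\theta|_{Q_k'}$ is eventually constant by (5). Hence (7) yields
$$|\Phi(t)\theta|\le\|P'(t)\|^{1/2}\sup_k|\theta|_{Q_k'}\to0,$$
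which is (i). ∎

### 5.4. Constant tolerances

Suppose that (1) is uniformly interval-detectable. Decompose $x(t_{p_i}^-)$ into a part with zero output on $\mathcal I_i$ and an orthogonal part. The latter is a linear function of the local data. Hence there are constants $\gamma_i$ such that all unforced solutions satisfy
$$|x(t_{p_{i+1}}^-)|\le\alpha|x(t_{p_i}^-)|+\gamma_i\Big(\sum_{p_i\le k<p_{i+1}}|Z_k^\top x(t_k^-)|^2\Big)^{1/2}.\tag{10}$$
One may take for $\gamma_i$ the norm of the data-to-correction map, which is a factor of the condition number $c_i$. The next theorem allows $\gamma_i$ to grow exponentially while the tolerance stays constant.

**Theorem 14.** *Let (1) be uniformly interval-detectable. Suppose there are $\Gamma,\bar L\ge1$, $a>0$ and $b\ge0$ such that $\gamma_i\le\Gamma\mathrm e^{bi}$ and all unforced solutions satisfy*
$$|x(t_{p_{i+1}}^-)|\le\bar L|x(t_{p_i}^-)|,\qquad |x(t^\pm)|\le\Gamma\mathrm e^{a(i-j)}|x(t_{p_j}^-)|\quad(j\le i,\ t\in\mathcal I_i).\tag{11}$$
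*Put $\kappa:=1+2\ln\bar L/\ln(1/\alpha)$. For every constant tolerance*
$$\varepsilon_k\equiv\varepsilon<\mathrm e^{-n\kappa(2a+b)},$$
*the Riccati rule is an $\boldsymbol\varepsilon$-observer, and $\sup_{t\in\mathcal I_N}\|P(t)\|$ decays exponentially in $N$. In particular, if the hypotheses hold for all $a,b>0$, with only $\Gamma$ depending on them, then every constant $\varepsilon<1$ suffices.*

**Proof.** Fix $N\ge1$. The constants $\Gamma_1,\Gamma_2,\Gamma_3$ below are independent of $N$. Put
$$g:=\varepsilon^{-2}-1,\qquad \eta:=\mathrm e^{-aN},\qquad \bar s:=g(\sqrt\alpha-\alpha)^2\Gamma^{-2}\mathrm e^{-2(a+b)N}.$$
Call an index $k<p_N$ *large* if $s_k>\bar s$, and let $m$ be the number of large indices.

*Step 1: few indices are large.* We use a standard determinant–trace argument (see, e.g., Abbasi-Yadkori et al., 2011). For large $k$, let $h_k:=H_k^\top d_k$, where $d_k$ is a unit eigenvector of $S_k$ for $s_k$. Then $h_k^\top Q_k^{-1}h_k=s_k$, and $|h_k|\le\Gamma\mathrm e^{aN}$ by (11). The matrices
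$$\widetilde Q_k:=I+g\sum_{j<k,\ j\text{ large}}\frac{h_jh_j^\top}{s_j}$$
satisfy $\widetilde Q_k\le Q_k$. For large $k$, therefore,
$$\frac{\det\widetilde Q_{k+1}}{\det\widetilde Q_k}=1+\frac g{s_k}h_k^\top\widetilde Q_k^{-1}h_k\ge\varepsilon^{-2}.$$
The inequality $(\det\widetilde Q_{p_N})^{1/n}\le\frac1n\operatorname{tr}\widetilde Q_{p_N}$ now gives
$$\varepsilon^{-2m/n}\le(1+\Gamma_1m)\,\mathrm e^{2(2a+b)N}.$$
Fix $\ell$ with $n\kappa(2a+b)<\ell<\ln(1/\varepsilon)$. Since $\varepsilon\mathrm e^\ell<1$, we have $1+\Gamma_1m\le\Gamma_2(\varepsilon\mathrm e^\ell)^{-2m/n}$. Taking logarithms yields
$$\kappa(m+1)\le\vartheta N+\Gamma_3,\qquad \vartheta:=n\kappa(2a+b)/\ell<1.\tag{12}$$

*Step 2: decay.* Let $\theta\in\mathcal E_{p_N}$ and $\rho_i:=|\Phi_{p_i}\theta|$. Suppose that $i<N$ and no $k$ with $p_i\le k<p_{i+1}$ is large. By (5), the sum of $|H_k\theta|^2$ over these indices is at most $\bar s/g$. Thus (10) gives
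$$\rho_{i+1}\le\alpha\rho_i+(\sqrt\alpha-\alpha)\eta,$$
which is at most $\sqrt\alpha\,\rho_i$ if $\rho_i>\eta$. For every $i$ we also have $\rho_{i+1}\le\bar L\rho_i=\alpha^{(1-\kappa)/2}\rho_i$.

If $\rho_i>\eta$ for all $i$ with $j<i\le N$, the second bound is needed for at most $m+1$ of the steps from $j$ to $N$. In that case,
$$\rho_N\le\alpha^{(N-j-\kappa(m+1))/2}\rho_j.\tag{13}$$

If $\rho_0,\ldots,\rho_N$ all exceed $\eta$, then (12), (13) and $\rho_0\le1$ give
$$\rho_N\le\alpha^{((1-\vartheta)N-\Gamma_3)/2}.$$
Otherwise, let $j\le N$ be the last index with $\rho_j\le\eta$. Then $N-j\le\kappa(m+1)$: this is trivial for $j=N$, and for $j<N$ it follows from (13) and $\rho_N>\rho_j$. By (11) and (12),
$$\rho_N\le\Gamma\mathrm e^{a(N-j)}\eta\le\Gamma\mathrm e^{a\Gamma_3-a(1-\vartheta)N}.$$

Both bounds decay exponentially and are independent of $\theta$. For $t\in\mathcal I_N$, (7) and (11) give $\|P(t)\|^{1/2}\le\Gamma\max_{\theta\in\mathcal E_{p_N}}\rho_N$. Theorem 10 completes the proof. ∎

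## 6. Observer implementation

Starting from $P_0=I$ and any initial estimate, the observer performs these steps in mode $k$:

1. Run the system copy on $[t_k,t_{k+1})$.
2. Obtain $\widehat z_k$ from the smooth and impulsive parts of $\widehat y-y$, for instance as in Appendix B.1 of Tanwani and Trenn (2019).
3. Compute $L_k$, $\xi_k$ and $P_{k+1}$ as in Section 4.2.
4. Subtract $\xi_k$ from the state of the copy at $t_{k+1}$.

Besides the state of the copy, only $P_k$ is carried from one mode to the next. For given tolerances, the rule needs neither future switching times nor detectability intervals. The *choice* of tolerances in the proof of Theorem 13 does use future modes.

As in the earlier work, convergence refers to $e(t^+)$. The impulsive part $e[t_k]$ is a linear function of $e_k$, and the proof of Theorem 8 gives $|e_k|\le\|P_k\|^{1/2}|e_0|$. Additive measurement noise lies outside the model (3) and is not treated here.

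## 7. Examples

### 7.1. Example 1 revisited

Here $\Phi(t)=I$. Since (5) is invariant under rescaling of $H_k$, we may use $H_k=(1,\delta^k)$. Let $\varepsilon_k\equiv\varepsilon$ and $g=\varepsilon^{-2}-1$. Then $\det Q_k=\varepsilon^{-2k}$, $s_k\le2$, and
$$(Q_k)_{11}=1+g\sum_{j<k}\frac1{s_j},\qquad (Q_k)_{22}=1+g\sum_{j<k}\frac{\delta^{2j}}{s_j}.$$

The Cauchy–Schwarz inequality gives $s_k\ge1/(Q_k)_{11}$. By induction, $(Q_k)_{11}\le\varepsilon^{-2k}$ and $s_k\ge\varepsilon^{2k}$. If $\varepsilon>\delta$, then $(Q_k)_{22}$ is bounded, so $P(t)\not\to0$.

Conversely, suppose that $P(t)\not\to0$. By compactness, the nested ellipsoids $\mathcal E_k$ share a point $\theta\ne0$, and
$$\sum_k(\theta_1+\delta^k\theta_2)^2/s_k<\infty.$$
Since $s_k\le2$, this forces $\theta_1=0$, and hence $\sum_k\delta^{2k}/s_k<\infty$. Thus $(Q_k)_{22}$ is bounded and $(Q_k)_{11}=o(\delta^{-2k})$. From $\varepsilon^{-2k}\le(Q_k)_{11}(Q_k)_{22}$ we obtain $\varepsilon>\delta$.

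By Theorem 10, a linear $\boldsymbol\varepsilon$-observer exists exactly when $\varepsilon\le\delta$.

Now replace $\delta^k$ by $\mathrm e^{-k^2}$. The system is still uniformly interval-detectable and satisfies (11). The bound $s_k\ge\varepsilon^{2k}$ shows that $(Q_k)_{22}$ is bounded for every constant $\varepsilon$. By Theorem 12, no constant tolerance admits an observer, linear or not. The growth condition on $\gamma_i$ in Theorem 14 therefore cannot be omitted.

### 7.2. Information carried by Dirac impulses

In Example 2 of Tanwani and Trenn (2019), $\dot x_3=0$ and $\dot x_4=x_3-x_4$ at all times, while
$$\begin{array}{llll}
\dot x_1=x_3,&\dot x_2=0,&y=0&\text{on }[2i,2i+1),\\
0=x_1,&\dot x_1=x_2,&y=x_2&\text{on }[2i+1,2i+2).
\end{array}$$
The output consists only of Dirac impulses, which reveal $x_1((2i+1)^-)$. Thus $r_{2i}=0$, $H_1=(1,0,1,0)$, and $H_{2i+1}=(0,0,1,0)$ for $i\ge1$. By Theorems 8 and 10, the smallest worst-case error in $x_3$ that a linear rule can achieve on $[2i+2,2i+4)$ is
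$$\big((Q_{2i+2}^{-1})_{33}\big)^{1/2}=\sqrt{\tfrac12(1+\varepsilon_1^2)}\ \prod_{j=1}^i\varepsilon_{2j+1}.$$
For $t\ge1$, we have $|\theta_3|\le|\Phi(t)\theta|\le3|\theta_3|+\mathrm e^{-t}|\theta_4|$. Hence a linear $\boldsymbol\varepsilon$-observer exists if, and only if, $\sum_j(1-\varepsilon_{2j+1})=\infty$. The relative error in the impulse measurements may even tend to one.

### 7.3. A nonlinear correction rule

Let $\dot x=(\ln q)x$, $y=x$, $t_k=k$ and $\varepsilon_k\equiv\varepsilon$, where $1<q<2$. Then $P_k=(q\varepsilon)^{2k}$, so linear rules require $q\varepsilon<1$.

Every admissible $\widehat z_k$ has the sign of $e_k$, which permits bisection. Put
$$\rho_k:=\Big(\frac q2\Big)^k\frac{|\widehat z_0|}{1-\varepsilon},\qquad \xi_k:=\rho_{k+1}\operatorname{sign}\widehat z_k.$$
By induction,
$$|e_k|\le\rho_k\le\Big(\frac q2\Big)^k\frac{1+\varepsilon}{1-\varepsilon}|e_0|.$$
This rule is an observer for every $\varepsilon<1$. Hence linearity is needed in Theorem 10, and the constant 13 in Theorem 12 cannot be replaced by a number below 2.

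## 8. Conclusion

For switched DAEs with local estimates of bounded relative error, one Riccati-type recursion gives the exact minimax error of linear impulsive observers and decides whether such an observer exists. Tail detectability characterizes the systems for which some positive tolerances suffice, for linear and nonlinear rules alike. For nonlinear rules with prescribed tolerances, our necessary and sufficient conditions differ by the factor $13r_k$; we have not determined the best factor.

## Appendix A. Matrices associated with a mode

For a regular pair $(E_k,A_k)$ there are invertible $U,T$ with
$$UE_kT=\operatorname{diag}(I,N),\qquad UA_kT=\operatorname{diag}(J,I),$$
where $N$ is nilpotent. Following Tanwani and Trenn (2019), put
$$\Pi_k=T\operatorname{diag}(I,0)T^{-1},\quad A_k^{\rm diff}=T\operatorname{diag}(J,0)T^{-1},\quad E_k^{\rm imp}=T\operatorname{diag}(0,N)T^{-1}.$$
The locally unobservable subspace in Lemma 2 is
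$$\mathcal W_k=\bigcap_{j=0}^{n-1}\ker\big(C_k(A_k^{\rm diff})^j\Pi_k\big)\ \cap\ \bigcap_{j=1}^{n-1}\ker\big(C_k(E_k^{\rm imp})^j\big).$$

## Appendix B. Dirichlet eigenvalues of consistent sets

### B.1. Known properties

All domains in (E1)–(E4) are nonempty, bounded, open and convex.

**(E1)** The minimum defining $\lambda(\Omega,X)$ is attained, and it does not increase when $\Omega$ is enlarged. For invertible $T$, a change of variables gives $\lambda(T\Omega,TXT^\top)=\lambda(\Omega,X)$.

**(E2)** The ball $B_\varrho\subset\mathbb R^r$ of radius $\varrho$ satisfies $\lambda(B_\varrho,I)\le\pi^2r^2/(4\varrho^2)$. The right side is the eigenvalue of the inscribed cube.

**(E3)** If $h^\top\theta$ ranges over an interval of length $W$ on $\Omega$, then $W^2\lambda(\Omega,X)\ge\pi^2|h|_X^2$. This follows from (E1) and the one-dimensional Poincaré inequality.

**(E4)** For $\tau\in[0,1]$,
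$$\lambda\big((1-\tau)\Omega_0+\tau\Omega_1,X\big)\le(1-\tau)\lambda(\Omega_0,X)+\tau\lambda(\Omega_1,X).$$
For $X=I$ this is due to Brascamp and Lieb (1976, Section 6). The general case follows from (E1).

### B.2. Effect of one measurement

**Lemma 15.** *Let $\Omega\subset\mathbb R^n$ be nonempty, bounded, open and convex. Let $H\in\mathbb R^{r\times n}$ with $\|H\|=1$, let $\bar z\in\mathbb R^r$, and let $\varepsilon\in(0,1)$. Put*
$$\varepsilon':=\frac{\varepsilon}{13r},\qquad G:=I+\big((\varepsilon')^{-2}-1\big)H^\top H.$$
*There is $\zeta\in\mathbb R^r$ such that*
$$\Omega^+:=\{\theta\in\Omega:\ |H\theta+\bar z-\zeta|<\varepsilon|\zeta|\}$$
*is nonempty and $\lambda(\Omega^+,G^{-1})\le\lambda(\Omega,I)$.*

**Proof.** Write $\lambda_0:=\lambda(\Omega,I)$, and let $f$ be a minimizer, extended by zero. Choose unit vectors $d,v$ with $Hv=d$ and $H^\top d=v$. Put
$$m:=\int(v^\top\nabla f)^2,\qquad \varrho:=\frac{\varepsilon}{8\sqrt m},$$
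where $m>0$ by the Poincaré inequality. The singular value decomposition of $H$ gives
$$G^{-1}\le I-(1-\varepsilon'^2)vv^\top,\qquad HG^{-1}H^\top\le\varepsilon'^2I.\tag{14}$$

For $\zeta\in\mathbb R^r$, let
$$\Omega_\zeta:=\{\theta\in\Omega:|H\theta+\bar z-\zeta|<\varrho\}.$$
This set is nonempty exactly when $\zeta$ lies in the bounded open convex set $\mathcal D:=H\Omega+\bar z+B_\varrho$. On $\mathcal D$, define $\Lambda(\zeta):=\lambda(\Omega_\zeta,G^{-1})$. Since
$$(1-\tau)\Omega_{\zeta_0}+\tau\Omega_{\zeta_1}\subseteq\Omega_{(1-\tau)\zeta_0+\tau\zeta_1},$$
the function $\Lambda$ is convex by (E1) and (E4).

It suffices to find $\zeta\in\mathcal D$ with
$$\Lambda(\zeta)\le\lambda_0,\qquad |\zeta|\ge\frac1{8\sqrt m}.\tag{15}$$
Indeed, then $\varrho\le\varepsilon|\zeta|$, so $\Omega_\zeta\subseteq\Omega^+$ and (E1) applies.

*Step 1: a bound on the average of $\Lambda$.* We adapt the averaging over translates used by Lieb (1983). By (E2), $\pi^2/4<5/2$ and density, there is $\chi\in C_c^\infty(B_\varrho)$ with
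$$\int\chi^2=1,\qquad \int|\nabla\chi|^2\le\frac{5r^2}{2\varrho^2}.$$
The function $f_\zeta(\theta):=f(\theta)\chi(H\theta+\bar z-\zeta)$ belongs to $H_0^1(\Omega_\zeta)$ for $\zeta\in\mathcal D$, and vanishes for other $\zeta$. Hence
$$d\mu(\zeta):=\Big(\int f_\zeta^2\,d\theta\Big)d\zeta$$
is a probability measure on $\mathcal D$.

Expand $|\nabla f_\zeta|_{G^{-1}}^2$ and integrate over $\zeta$. The cross term vanishes because $\int\chi\nabla\chi=0$. Using (14), we obtain
$$\begin{aligned}
\int\Lambda\,d\mu&\le\iint|\nabla f_\zeta|_{G^{-1}}^2\,d\theta\,d\zeta
=\int|\nabla f|_{G^{-1}}^2+\int|H^\top\nabla\chi|_{G^{-1}}^2\\
&\le\lambda_0-(1-\varepsilon'^2)m+\varepsilon'^2\frac{5r^2}{2\varrho^2}\\
&\le\lambda_0-\frac{168}{169}m+\frac{160}{169}m\le\lambda_0.
\end{aligned}\tag{16}$$

*Step 2: $\mu$ is spread out.* The measure $\mu$ is the law of $H\Theta+\bar z-Y$, where $\Theta$ and $Y$ are independent with densities $f^2$ and $\chi^2$. The density $\phi$ of $v^\top\Theta$ is compactly supported and absolutely continuous. It satisfies
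$$\sup\phi\le\frac12\int|\phi'|\le\int|f|\,|v^\top\nabla f|\le\sqrt m.$$
Since $d^\top H=v^\top$ and convolution preserves this bound, $d^\top\zeta$ has density at most $\sqrt m$ under $\mu$.

Split $\mu$ at a median of $d^\top\zeta$, and write $\mu=\frac12(\mu_++\mu_-)$ for the two conditional laws. Their barycenters $\zeta_\pm$ lie in $\mathcal D$. Under either law, the distance of $d^\top\zeta$ from the median has density at most $2\sqrt m$, so its mean is at least $1/(4\sqrt m)$. Hence $d^\top(\zeta_+-\zeta_-)\ge1/(2\sqrt m)$. The barycenter $\bar\zeta=\frac12(\zeta_++\zeta_-)$ of $\mu$ therefore satisfies
$$|\zeta_\pm-\bar\zeta|\ge\frac1{4\sqrt m}.$$

*Step 3: choice of $\zeta$.* Convexity, Jensen's inequality and (16) give
$$\Lambda(\bar\zeta)\le\tfrac12\big(\Lambda(\zeta_+)+\Lambda(\zeta_-)\big)\le\lambda_0.$$
Thus $\Lambda\le\lambda_0$ at $\bar\zeta$ and at one of $\zeta_\pm$. These two points are at distance at least $1/(4\sqrt m)$, so one of them satisfies (15). ∎
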